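# Beyond Fixed Horizons: Berry–Esseen and Edgeworth Theory for Always-Valid A/B Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Experimentation platforms let their users watch a test while it runs. A common safeguard waits for $m$ users and then repeatedly compares Welch's statistic with a boundary calibrated for Brownian motion. The Type I error of this rule is known to converge as $m\to\infty$, but that does not say how long to wait when outcomes are skewed and traffic is split unevenly. We prove a Berry–Esseen bound of optimal order $m^{-1/2}$ for the error in each tail over an infinite horizon, and we identify its leading term. Both results cover general smooth statistics. For Welch's test they require four moments and no Cramér or non-lattice condition. The leading term has a skewness part, which changes sign between the tails, and an overshoot part, which never vanishes. From it we obtain the asymptotically exact minimum sample size and the exact range of allocation ratios for which every A/A experiment is eventually conservative. A plug-in correction reduces the error in both tails to $o(m^{-1/2})$.

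## 1 Introduction

Online A/B tests are rarely read only once. Results are updated as users arrive, and a launch can be decided at any time. Always-valid tests and confidence sequences are designed for this practice [13, 24]. For metrics with no known bound, the standard construction takes a boundary that Brownian motion crosses with probability $\alpha$ [21], inserts an estimated variance, and starts monitoring after a burn-in period [3, 24].

For a test read once, Gong et al. [9] showed how skewness and unequal allocation distort Welch's test. Under Cramér's condition, the two tail errors move in opposite directions at order $N^{-1/2}$, where $N$ is the sample size, and the distortions cancel in the total. They derived a minimum sample size and a corrected $p$-value, and they named sequential testing as an open direction.

Their method rests on the Edgeworth expansion of a single statistic. The sequential error depends on an infinite path of studentized statistics, and to our knowledge neither its expansion nor its sharp convergence rate was known. This paper supplies both. The contributions are as follows.

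- **A time-uniform Berry–Esseen bound.** Each tail error of the sequential Welch test is within $C\sqrt{K/(mp_{\min})}$ of its nominal value. Here $K$ bounds the kurtosis and $p_{\min}$ is the smaller traffic share. The order is optimal in all three quantities.
- **A time-uniform Edgeworth expansion.** We find the coefficient of $m^{-1/2}$ for all smooth statistics. Unlike its fixed-horizon counterpart, the formula holds unchanged for counts and conversions, and the two tails do not cancel.
- **Sample size and allocation.** We determine the minimum burn-in for a given tolerance, and the traffic splits that are safe for every outcome distribution.
- **A correction.** Two numbers computed from the burn-in data remove the leading error from both tails.

## 2 Related Works

### 2.1 Non-Normality in Fixed-Horizon and Sequential Experiments

Fixed-horizon expansions for studentized statistics are classical [2, 10] and underlie sample size rules [4, 9]. For continuous monitoring, Bibaut et al. [3] and Waudby-Smith et al. [24] prove asymptotic error control by strong approximation. Ge and Liu [7] treat dependent data. Mathis and Waudby-Smith [17] treat bounded horizons and observe empirically that skewness delays the onset of the asymptotics. Aronowitz and Bartroff [1] give normal approximation bounds for group sequential designs, which have finitely many looks.

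Another line of work builds different procedures that are valid at every sample size when a tail or moment bound is known [12, 20]. We study the Brownian-calibrated test, which needs no such input.

### 2.2 Corrected Diffusion Approximations

For an unstudentized random walk on a finite horizon, Nagaev [19] and Sakhanenko [22] obtained the square-root rate for crossing Lipschitz boundaries. Siegmund [23] found the first correction for linear boundaries and non-lattice increments, including the overshoot constant used below; see also Hogan [11]. Gobet and Menozzi [8] treated moving boundaries for Euler schemes with Gaussian increments. Nonlinear renewal theory [15, 25] handles statistics such as Student's, in a regime where a drift carries the walk to the boundary.

We borrow from this literature in three places. Expanding the Brownian exit probability along the walk follows [8]. Stopping just short of the boundary before applying the renewal theorem follows [15]. The overshoot estimates for an ordinary walk are those of Lorden [16] and Mogulskii [18]. The new difficulties are to combine a nonlinear statistic, arbitrary increments, a curved boundary and an infinite horizon, and to show that lattice effects disappear.

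## 3 Preliminaries

### 3.1 Sequential $t$-Tests in A/B Testing

Users are independent and identically distributed. Each receives the treatment ($I=1$) with probability $p_1=k/(1+k)$ and the control ($I=0$) with probability $p_0=1/(1+k)$. Put $p_{\min}=\min(p_0,p_1)$. In group $j$ the outcome $X$ has mean $\mu_j$, variance $\sigma_j^2>0$, skewness $\gamma_j$ and kurtosis at most $K<\infty$.

After $n$ users, Welch's statistic is
$$T_n=\frac{\bar X_1-\bar X_0-(\mu_1-\mu_0)}{\sqrt{\hat\sigma_1^2/n_1+\hat\sigma_0^2/n_0}},$$
where $n_j$ is the size of group $j$ and $\hat\sigma_j^2$ has divisor $n_j$. We set $T_n=0$ when it is undefined. Centering at the true difference covers both tests of $\mu_1=\mu_0$ and confidence sequences.

The standardized contribution of one user is
$$\xi=\frac1\sigma\left\{\frac{I(X-\mu_1)}{p_1}-\frac{(1-I)(X-\mu_0)}{p_0}\right\},\qquad \sigma^2=\frac{\sigma_1^2}{p_1}+\frac{\sigma_0^2}{p_0}.$$
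Its skewness is
$$\gamma=E\xi^3=\sqrt{\frac{1+k}{k}}\;\frac{\gamma_1\sigma_1^3-k^2\gamma_0\sigma_0^3}{(k\sigma_0^2+\sigma_1^2)^{3/2}},$$
which is $\sqrt N\gamma_D$ in the notation of [9].

Our main theorems apply to a wider class. Call $(T_n)$ a **smooth statistic** if
$$\sqrt n\,T_n=\Big(\sum_{i\le n}U_i\Big)\cdot h(\bar W_n)\quad\text{whenever }|\bar W_n|\le\delta,$$
where $\delta>0$ and the following conditions hold.

- $U_i$ and $W_i$ are centered, square-integrable vector functions of the data of user $i$.
- The map $h$ is $L$-Lipschitz on $\{|w|\le\delta\}$ and has a derivative $J$ at $0$.
- The variable $\xi=U\cdot h(0)$ has variance one, and $\beta=E|\xi|^3<\infty$.

Welch's statistic has this form (see the proof of Corollary 3). So does any normalized statistic $\sqrt n\,G(\bar Z_n)$ with $G\in C^2$, $G(0)=0$ and the stated moments: take $U=W=Z$ and $h(z)=\int_0^1\nabla G(sz)\,ds$. This includes studentized ratio metrics and regression-adjusted differences.

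For a smooth statistic, write $\gamma=E\xi^3$ and
$$q_2=E[U\xi]\cdot J\,E[W\xi],\qquad q_0=E[U\cdot JW]-q_2,$$
$$\lambda=L\|U\|_2\|W\|_2,\qquad \Lambda=\beta+\lambda+\|W\|_2/\delta,$$
where $\|\cdot\|_2$ is the $L^2$ norm.

### 3.2 Error Metric and Problem Statement

Given a burn-in $m$ and a boundary $b$, the test stops and rejects at
$$\tau_m=\inf\{n\ge m:\ \sqrt n\,|T_n|>\sqrt m\,b(n/m)\}.\tag{1}$$
Its critical value at time $n=mt$ is therefore $c(t)=b(t)/\sqrt t$. Let $B$ be a standard Brownian motion and let $\tau=\inf\{t\ge1:|B_t|\ge b(t)\}$.

**Assumption B.** The function $b:[1,\infty)\to(0,\infty)$ is smooth, $b'>0$, and $b^{(j)}(t)=O(t^{3/5-j})$ for every $j\ge1$. The nominal level $\alpha=P(\tau<\infty)$ is less than one.

This assumption is in force throughout. It covers the normal mixture boundaries
$$b(t)=\sqrt{(t+r)\Big(a^2+\log\frac{t+r}{1+r}\Big)},\qquad a>0,\ r\ge0,\tag{2}$$
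and the usual smooth iterated-logarithm boundaries.

Let $\alpha_R$ and $\alpha_L$ be the probabilities that the test stops with a positive and a negative statistic. Both should be close to $\alpha/2$. Following [9], we measure each tail separately. Let $N(\epsilon)$ be the least $N$ such that
$$\max\{|\alpha_R-\alpha/2|,\ |\alpha_L-\alpha/2|\}\le\epsilon\quad\text{for all }m\ge N.$$
Define $N^+(\epsilon)$ in the same way without the absolute values, so that it guards only against inflation.

## 4 Methodology

### 4.1 Finite-Sample Error under Continuous Monitoring

**Theorem 1.** There is a constant $C$, depending only on $b$, such that for every smooth statistic and every $m\ge1$,
$$\max\{|\alpha_R-\alpha/2|,\ |\alpha_L-\alpha/2|\}\le C\Lambda/\sqrt m .$$

The leading term involves one feature of the data that is not a moment. Let $S_n=\xi_1+\dots+\xi_n$. Let $H_+$ and $H_-$ be the first strictly positive values of $(S_n)$ and $(-S_n)$. Define
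$$\rho_\pm=\frac{EH_\pm^2}{2EH_\pm},\qquad \rho=\frac{\rho_++\rho_-}{2}.$$
These measure how far the walk overshoots a distant barrier. For Gaussian increments, $\rho\approx0.583$ [23].

The other ingredients depend only on the boundary. Let $u(t,x)$ be the probability that Brownian motion, started from $x$ at time $t$, leaves the band $|x|<b$ and does so through its upper side. Put
$$g_\pm(t)=u_x(t,\pm b(t))\ge0,\qquad F(dt)=P(\tau\in dt,\ 1<\tau<\infty,\ B_\tau>0),$$
and $\nu=(g_++g_-)F$. With $\phi$ and $\Phi$ the standard normal density and distribution function, define
$$A_0=\int d\nu,\qquad A_1=\int(g_+-g_-)\,dF,\qquad A_2=\int\frac{b^2}{t}\,d\nu,$$
$$A_3=\frac16\Big\{\int(2bb'-1)\,d\nu-A_4\Big\},\qquad A_4=b(1)\phi(b(1))\{g_+(1)+g_-(1)\}.$$
These constants are finite, and $A_0\ge A_1>0$ (Lemma A.1).

To prepare for the correction, we allow the statistic to be shifted and the band to be narrowed:
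$$\tau_m=\inf\{n\ge m:\ |\sqrt n\,T_n+d_m|+e_m>\sqrt m\,b(n/m)\}.\tag{3}$$
The direction of rejection is the sign of $\sqrt n\,T_n+d_m$. Rule (1) is the case $d_m=e_m=0$.

**Theorem 2.** Fix a smooth statistic and a data distribution. Let $d_m$ and $e_m$ be functions of the first $m$ users that converge in $L^1$ to constants $d$ and $e$. Put
$$\Gamma=(d+q_0)A_0+q_2A_2+\gamma A_3 .$$
Then rule (3) satisfies
$$\alpha_R=\frac\alpha2+\frac{\Gamma-(\rho-e)A_1}{\sqrt m}+o(m^{-1/2}),\qquad
\alpha_L=\frac\alpha2+\frac{-\Gamma-(\rho-e)A_1}{\sqrt m}+o(m^{-1/2}).$$

No smoothness of the data distribution is assumed. At a fixed horizon, lattice data can add an oscillating term of the same order as the skewness term [5]. Here the rising boundary sweeps across the lattice, and its position within a lattice cell at the crossing time becomes uniform.

**Corollary 3.** For Welch's test with rule (1),
$$\max\{|\alpha_R-\alpha/2|,\ |\alpha_L-\alpha/2|\}\le C\sqrt{\frac{K}{mp_{\min}}},\tag{4}$$
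where $C$ depends only on $b$. For fixed outcome distributions and fixed $k$,
$$\alpha_R-\frac\alpha2=\frac{-\gamma A-\rho A_1}{\sqrt m}+o(m^{-1/2}),\qquad
\alpha_L-\frac\alpha2=\frac{\gamma A-\rho A_1}{\sqrt m}+o(m^{-1/2}),\tag{5}$$
where
$$A=\frac{A_2}2-A_3=\frac16\Big\{\int(2c^2+1-2tcc')\,d\nu+A_4\Big\}.$$

The constant $A$ plays the role of the fixed-horizon factor $(2z^2+1)\phi(z)/6$ of [9], where $z$ is the critical value. The term $\rho A_1$ has no fixed-horizon counterpart. Because of it, the total error is $\alpha-2\rho A_1/\sqrt m+o(m^{-1/2})$. A check of the total false positive rate will therefore look reassuring for large $m$, even when one tail is inflated.

### 4.2 Minimum Sample Size for a Reliable Sequential Test

The overshoot constant is always of the same order as the third absolute moment.

**Proposition 4.** Let $\xi$ have mean zero, variance one and $\beta<\infty$. Then $\rho_+-\rho_-=\gamma/3$. For an absolute constant $C$ and every $M>0$,
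$$\frac\beta6<\rho\le C\beta,\qquad \rho\le\frac\beta6+M+C\beta\,E[\xi^2;|\xi|>M].$$
On any set of such laws with bounded fourth moments, $\rho$ is continuous under weak convergence.

The identity and the bound $\rho\le C\beta$ are classical [18, 23]. The lower bound shows that (4) has the best possible order. Indeed, for A/A experiments with Bernoulli outcomes of kurtosis $K$, $\beta$ is of order $\sqrt{K/p_{\min}}$.

**Theorem 5.** Consider Welch's test with rule (1).

(1) As $\epsilon\to0$,
$$\epsilon^2N(\epsilon)\to(|\gamma A|+\rho A_1)^2,\qquad \epsilon^2N^+(\epsilon)\to(|\gamma A|-\rho A_1)_+^2 .$$

(2) Suppose that both groups have the same outcome distribution. If
$$6|A|\,\frac{|k^2-1|}{k^2+1}\le A_1,\tag{6}$$
then for every such distribution both tail errors are below $\alpha/2$ for all large $m$. If (6) fails, there is a distribution on three nonnegative integers for which one tail error exceeds $\alpha/2$ for all large $m$.

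An equal split makes $\gamma=0$ in an A/A experiment, so the leading fixed-horizon threshold of [9] vanishes. The limit of $\epsilon^2N(\epsilon)$ stays positive. It is at least $(\gamma_0A_1/6)^2$, so it still grows with the skewness of the metric.

### 4.3 Edgeworth-Based Correction

For the first $m$ users, compute $\xi_i$ with the group means in place of $\mu_0$ and $\mu_1$. Rescale these residuals to have empirical variance one. Let $\hat\gamma$ and $\hat\rho$ be the values of $\gamma$ and $\rho$ for their empirical distribution. Set both to zero if a group is empty or all residuals vanish.

**Theorem 6.** Reject at the first $n\ge m$ for which
$$\Big|T_n+\frac{\hat\gamma A}{A_0\sqrt n}\Big|>c(n/m)-\frac{\hat\rho}{\sqrt n}.$$
For every allocation ratio and all nondegenerate outcome distributions with finite fourth moments, both tail errors equal $\alpha/2+o(m^{-1/2})$. Hence the minimum sample size of this test is $o(\epsilon^{-2})$.

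## 5 Worked Example

We evaluate the constants analytically for the boundary $b(t)=\sqrt{t(a^2+\log t)}$, which is (2) with $r=0$. By [21],
$$u(t,x)+u(t,-x)=t^{-1/2}e^{x^2/(2t)-a^2/2},\qquad \alpha=2\{1-\Phi(a)+a\phi(a)\}.$$
Thus $g_+-g_-=c/\sqrt t$ and $2tcc'=1$. Since $c\ge a$ and $g_-\ge0$,
$$A_1=\int\frac{c}{\sqrt t}\,dF,\qquad A\ge\frac{a^2A_1}{3}+\frac{a^2\phi(a)}6 .$$

Let $Z$ be standard normal. Brownian motion with drift $\theta\ne0$ leaves the band almost surely, so
$$E[e^{\theta B_\tau-\theta^2\tau/2};\,1<\tau<\infty]=P(|Z+\theta|<a).$$
Integrating against $|\theta|\,d\theta$ gives
$$\int\frac{E|c(t)+Z|}{\sqrt t}\,F(dt)=\phi(a)\int_0^aE|x+Z|\,dx .$$

At $\alpha=0.05$ we have $a^2\approx7.815$, and the right side is about $0.03533$. For $c\ge a$, the ratio $E|c+Z|/c$ lies between $1$ and $1.0006$. Hence $0.0353<A_1<0.0354$ and $A>0.1023$. Two conclusions follow.

- By Proposition 4, $|\gamma A|+\rho A_1>0.108|\gamma|$. The fixed-horizon coefficient at the same level is $0.0846|\gamma|$. For small $\epsilon$, the required burn-in $N(\epsilon)$ is therefore more than $1.6$ times the threshold $N^{(1)}_{\min}$ of [9].
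- Condition (6) requires $|k^2-1|/(k^2+1)<0.058$. A 52/48 split already violates it.

## 6 Conclusion

We have determined the order and the leading term of the Type I error of always-valid tests built from smooth statistics. For Welch's test this gives a minimum sample size, an exact condition on the traffic split, and a correction that also works for discrete metrics.

The constant in Theorem 1 is not explicit. The remainders in Theorems 2 and 6 are for a fixed distribution, and we have not examined their size by simulation. Bounded horizons and joint monitoring of several arms remain open.

## References

[1] J. Aronowitz and J. Bartroff. Non-asymptotic bounds for quasi-MLE, misspecified models, and dependence under group sequential sampling. arXiv:2606.07499, 2026.

[2] R. N. Bhattacharya and J. K. Ghosh. On the validity of the formal Edgeworth expansion. *Ann. Statist.* 6, 1978.

[3] A. Bibaut, N. Kallus and M. Lindon. Near-optimal non-parametric sequential tests and confidence sequences with possibly dependent observations. arXiv:2212.14411, 2022.

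[4] D. D. Boos and J. M. Hughes-Oliver. How large does $n$ have to be for $Z$ and $t$ intervals? *Amer. Statist.* 54, 2000.

[5] C.-G. Esseen. Fourier analysis of distribution functions. *Acta Math.* 77, 1945.

[6] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

[7] M. Ge and Y. Liu. Time-uniform dependent central limit theory. arXiv:2610.29288, 2026.

[8] E. Gobet and S. Menozzi. Stopped diffusion processes: boundary corrections and overshoot. *Stochastic Process. Appl.* 120, 2010.

[9] J. Gong, C. Wang, H. Li, J. Ma, H. Li and X. He. Beyond normality: reliable A/B testing with non-Gaussian data. arXiv:2510.23666, 2025.

[10] P. Hall. Edgeworth expansion for Student's $t$ statistic under minimal moment conditions. *Ann. Probab.* 15, 1987.

[11] M. L. Hogan. Comment on "Corrected diffusion approximations in certain random walk problems". *J. Appl. Probab.* 23, 1986.

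[12] S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* 49, 2021.

[13] R. Johari, P. Koomen, L. Pekelis and D. Walsh. Always valid inference: continuous monitoring of A/B tests. *Oper. Res.* 70, 2022.

[14] O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'ceva. *Linear and Quasi-linear Equations of Parabolic Type*. AMS, 1968.

[15] T. L. Lai and D. Siegmund. A nonlinear renewal theory with applications to sequential analysis I. *Ann. Statist.* 5, 1977.

[16] G. Lorden. On excess over the boundary. *Ann. Math. Statist.* 41, 1970.

[17] C. Mathis and I. Waudby-Smith. Confidence horizons. arXiv:2608.03889, 2026.

[18] A. A. Mogulskii. Absolute estimates for moments of certain boundary functionals. *Theory Probab. Appl.* 18, 1973.

[19] S. V. Nagaev. On the speed of convergence in a boundary problem I, II. *Theory Probab. Appl.* 15, 1970.

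[20] A. Ramdas and D. Martinez-Taboada. Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058, 2026.

[21] H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* 41, 1970.

[22] A. I. Sakhanenko. On the speed of convergence in a boundary problem. *Theory Probab. Appl.* 19, 1974.

[23] D. Siegmund. Corrected diffusion approximations in certain random walk problems. *Adv. Appl. Probab.* 11, 1979.

[24] I. Waudby-Smith, D. Arbour, R. Sinha, E. H. Kennedy and A. Ramdas. Time-uniform central limit theory and asymptotic confidence sequences. *Ann. Statist.* 52, 2024.

[25] M. Woodroofe. *Nonlinear Renewal Theory in Sequential Analysis*. SIAM, 1982.

## A Proofs

Constants $C$ depend only on $b$ unless stated otherwise. We write $t_n=n/m$ and $\mathcal L=\partial_t+\frac12\partial_x^2$. Statements about the lower boundary follow from those about the upper one by changing the signs of $U$ and $d_m$.

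### A.1 The Brownian exit probability

**Lemma A.1.** The function $u$ extends from $\{|x|\le b(t)\}$ to $[1,\infty)\times\mathbb R$, with continuous derivatives satisfying
$$|\partial_t^i\partial_x^ju(t,x)|\le Ct^{-2(2i+j)/5},\qquad 2i+j\le4.\tag{7}$$
As $t\to\infty$, $b(t)/\sqrt t\to\infty$ and $u(t,y\sqrt t)\to0$ locally uniformly in $y$. The constants $A_i$ are finite, and $A_0\ge A_1>0$.

*Proof.* Since $\alpha<1$, the zero–one law shows that $|B_t|<b(t)$ eventually, almost surely. In particular $b(t)/\sqrt t\to\infty$. By coupling, $u$ is nondecreasing in $x$ within the band. Hence, for fixed $y$ and large $t$,
$$u(t,y\sqrt t)\{1-\Phi(y)\}\le P(|B_s|\ge b(s)\text{ for some }s\ge t)\to0 .$$

In the band, $u$ is a bounded solution of $\mathcal Lu=0$ with boundary values $1$ and $0$. On $[t,t+t^{4/5}]$, rescale time by $t^{4/5}$ and space by $t^{2/5}$. The $j$th derivatives of the rescaled boundaries are $O(t^{(1-j)/5})$, and the distance between the boundaries is bounded below. In coordinates that move with either boundary, we obtain a heat equation with a smooth drift, with bounds uniform in $t$. The interior and boundary Schauder estimates [14, Ch. IV, §10] give (7) in the closed band.

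To extend across the upper boundary, put $v(t,y)=u(t,b(t)-y)$. For $y<0$ set
$$v(t,y)=\sum_{l=1}^5a_l\,v(t,-y/l),\qquad\text{where }\sum_la_l(-1/l)^j=1\text{ for }0\le j\le4.$$
Then cut off smoothly at a distance equal to a small multiple of $t^{2/5}$. This preserves (7). The lower boundary is treated in the same way.

By (7) and Assumption B, the integrands defining the $A_i$ are bounded. The total exit probability $u(t,x)+u(t,-x)$ equals one on the boundary and is less than one inside. Hopf's lemma gives $g_+-g_->0$, so $A_1>0$. Since $g_-\ge0$, also $A_0\ge A_1$. ∎

From now on, $u$ denotes this extension.

### A.2 The nonlinear term and the size of the overshoot

Since $\bar W_n$ is a reverse martingale,
$$P\Big(\sup_{n\ge m}|\bar W_n|>\delta\Big)\le\frac{\|W\|_2^2}{m\delta^2}\le\frac{\Lambda^2}m.$$
This is negligible in Theorem 2. It is also negligible in Theorem 1, where we may assume that $\Lambda/\sqrt m$ is small. We therefore compose $h$ with the projection onto the ball, which makes it globally $L$-Lipschitz, and assume that the formula for $T_n$ always holds. Then
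$$\sqrt n\,T_n+d_m=S_n+Q_n,\qquad Q_n=d_m+\Big(\sum_{i\le n}U_i\Big)\cdot\{h(\bar W_n)-h(0)\}.$$

Let $\Sigma_n=\sum_{i\le n}(U_i/\|U\|_2,\,W_i/\|W\|_2)$, with $0/0=0$, so that $E|\Sigma_n|^2\le2n$. With $\Delta=\Sigma_{n+l}-\Sigma_n$, the Lipschitz property gives
$$|Q_n-d_m|\le\frac{\lambda|\Sigma_n|^2}{n},\qquad
|Q_{n+l}-Q_n|\le\lambda\,\frac{2|\Sigma_n||\Delta|+|\Delta|^2}{n}+\frac{\lambda l|\Sigma_n|^2}{n^2}.\tag{8}$$

Define
$$\bar Q_n=|Q_n|+|e_m|,\qquad \kappa=\inf\{n\ge m:\lambda|\Sigma_n|^2>n^{3/2}\},$$
$$D_n=\sqrt m\,b(t_n)-e_m-S_n-Q_n .$$
Thus $D_n$ is the distance to the upper boundary. Let $\mathcal E_+$ and $\mathcal E_-$ be the events that $m<\tau_m<\infty$, that $\kappa=\infty$, and that the exit is upward or downward, respectively.

Let $R>0$ be the amount by which the inequality in (3) is exceeded at $\tau_m$. At an upward exit after time $m$, since $b$ increases,
$$R\le R^\circ+|Q_{\tau_m}-Q_{\tau_m-1}|,\qquad R^\circ=(\xi_{\tau_m}-D_{\tau_m-1})_+ .\tag{9}$$

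**Lemma A.2.**

(a) Let $Q^*=\sup_{n\ge m}t_n^{-3/10}\bar Q_n$. Both $EQ^*$ and $\sup_{n\ge m}E\bar Q_n$ are at most $C\lambda+E|d_m|+E|e_m|$, and $P(\kappa<\infty)\le C\lambda/\sqrt m$. In the setting of Theorem 2, $Q^*$ is uniformly integrable in $m$ and $P(\kappa<\infty)=o(m^{-1/2})$.

(b) Suppose that $\lambda/\sqrt m$ is below a constant depending only on $b$. For arbitrary functions $d_m,e_m$ of the first $m$ users and every $x\ge\beta$,
$$E\big[t_{\tau_m}^{-3/10}(R^\circ-x)_+;\ \mathcal E_+\big]\le C\int_x^\infty y^2P(\xi>y)\,dy .$$

*Proof.* (a) Put $N_j=2^jm$ and $M_j=\max_{n\le2N_j}|\Sigma_n|^2/N_j$. Doob's inequality gives $EM_j\le16$. For a fixed law the $M_j$ are uniformly integrable in $j$ and $m$. To see this, split each increment into a bounded part and a part that is small in $L^2$, and apply Doob's inequality to each. The claims follow from (8) and the bounds
$$Q^*\le|d_m|+|e_m|+\lambda\sum_{j\ge0}2^{-3j/10}M_j,$$
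$$P(\kappa<\infty)\le\sum_{j\ge0}N_j^{-1/2}\,E\big[\lambda M_j;\ \lambda M_j>N_j^{1/2}\big].$$

(b) Fix $j\ge0$ and $y\ge0$. Call $n\in[N_j,2N_j)$ a *visit* if $n<\tau_m\wedge\kappa$ and $D_n\le y$. We claim that the expected number of visits satisfies
$$G_j(y)\le C\,2^{j/5}(y+\beta)^2.\tag{10}$$

Choose $C_b$ with $b'(t)\le C_bt^{-2/5}$, and set
$$c_0=\tfrac13\{1-\Phi(5+C_b)\},\qquad M^2=2/c_0,\qquad l=\lceil(y+\beta)^2/c_0^2\rceil .$$
Assume $\lambda M^2\le\sqrt m$. If $l>2^{4j/5}m$, then (10) follows from $G_j\le N_j$.

Otherwise, consider a visit $n$, and note that $l\le n$. During the next $l$ steps the boundary rises by at most $C_b\sqrt l$. If $|\Delta|\le M\sqrt l$, then (8) and $n<\kappa$ give $|Q_{n+l}-Q_n|\le4\sqrt l$. In that case
$$D_{n+l}\le(5+C_b)\sqrt l-(S_{n+l}-S_n).$$
By the Berry–Esseen and Chebyshev inequalities, $\tau_m\le n+l$ with conditional probability at least
$$3c_0-\beta/\sqrt l-2/M^2\ge c_0 .$$
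Select the first visit, then the first visit at least $l$ steps later, and so on. The expected number selected is at most $1/c_0$, and each accounts for at most $l$ visits. This proves (10).

For $D\ge0$ we have $E(\xi-x-D)_+=\int_0^\infty P(\xi>x+y)1\{D\le y\}\,dy$. Summing over the possible values $n$ of $\tau_m-1$, the expectation in (b) is at most
$$\sum_{j\ge0}2^{-3j/10}\int_0^\infty P(\xi>x+y)\,G_j(y)\,dy .$$
Now use (10) and $y+\beta\le y+x$. ∎

Define
$$V=t_{\tau_m}^{-3/10}(R+\bar Q_{\tau_m})\,1_{\mathcal E_+\cup\mathcal E_-}.$$
Combine (9) with Lemma A.2, taking first $x=\beta$ and then $x\to\infty$. This gives
$$EV\le C\Lambda\ \text{ in Theorem 1},\qquad V\text{ is uniformly integrable as }m\to\infty\text{ in Theorem 2}.\tag{11}$$

### A.3 The limit of the overshoot

We work in the setting of Theorem 2. By Donsker's theorem, the partial sums of $(U,W)$, divided by $\sqrt m$, converge to a Brownian motion $(B^U,B^W)$. Jointly with this, and locally uniformly in $t\ge1$,
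$$\frac{S_{\lfloor mt\rfloor}}{\sqrt m}\Rightarrow B_t=B_t^U\cdot h(0),\qquad Q_{\lfloor mt\rfloor}\Rightarrow Q(t)=d+\frac{B_t^U\cdot JB_t^W}{t}.\tag{12}$$

Brownian motion crosses a smooth curve immediately after touching it. Hence $\tau_m/m$ converges jointly to $\tau$ in $[1,\infty]$. So do the indicator of an immediate stop and, when $\tau<\infty$, the direction of exit. Since $Q(t)$ is continuous, $Q_n$ changes by $o_P(1)$ uniformly over windows of length $o(m)$ within any range $m\le n\le Tm$.

**Lemma A.3.** Let $f\ge0$ be continuous with compact support in $[1,\infty)$, and let $\psi$ be bounded and Lipschitz. Then
$$E[f(t_{\tau_m})\psi(R);\mathcal E_+]\to\bar\psi\int f\,dF,\qquad \bar\psi=\frac1{EH_+}\int_0^\infty\psi(y)P(H_+>y)\,dy .$$

*Proof.* Constants in this proof may depend on $f$, $\psi$ and the data distribution. For $z\ge0$ put
$$\theta_z=\inf\{n\ge m:D_n<z\},\qquad f_z=f(\theta_z/m)\,1\{m<\theta_z\le\tau_m\},$$
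with $f(\infty)=0$. The weight $f_z$ is known at time $\theta_z$. The expectation in the lemma is $Ef_0\psi(R)+o(1)$.

Two facts hold for any deterministic $z=o(\sqrt m)$.

(i) By (12), $f_z-f_0\to0$ in probability and $Ef_0\to\int f\,dF$.

(ii) We have $\limsup_mP(f_z>0,\ z-D_{\theta_z}>x)\le\varepsilon(x)$, where $\varepsilon(x)\to0$ as $x\to\infty$ and $\varepsilon$ does not depend on $z$. Indeed, adding $z/2$ to both $d_m$ and $e_m$ lowers the upper boundary by $z$ and leaves the lower one in place. On $\{f_z>0\}$ the modified rule exits upward at $\theta_z$. Apply (9) and Lemma A.2(b) to that rule.

*Step 1: reduction to an ordinary walk.* Let $R(x)$ be the overshoot of $(S_n)$ at its first passage strictly above $x\ge0$, and let $\Psi(x)=E\psi(R(x))$. Let $\pi_\eta(x)$ be the probability that the running maximum of $(S_n)$ ever takes a value in $[x-\eta,x+\eta]$.

Fix $z>2\eta>0$ and write $\theta=\theta_z$. On $\{f_z>0\}$, uniformly over bounded $i$,
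$$D_{\theta+i}=D_\theta-(S_{\theta+i}-S_\theta)+o_P(1).$$
The fresh walk $S_{\theta+i}-S_\theta$ passes $z+\eta$ within $O_P(1)$ steps. Suppose that $D_\theta\ge z/2$ and that the running maximum of the fresh walk avoids $[D_\theta-\eta,D_\theta+\eta]$. Then, outside an event of probability $o(1)$, the test stops exactly when the fresh walk passes $D_\theta$, and the two overshoots differ by $o_P(1)$. Therefore
$$\big|Ef_0\psi(R)-E[f_z\Psi(D_\theta);D_\theta\ge z/2]\big|
\le C\varepsilon(z/2)+C\,E[f_z\pi_\eta(D_\theta);D_\theta\ge z/2]+o(1).\tag{13}$$

*Step 2: the non-arithmetic case.* Suppose $H_+$ is non-arithmetic. The renewal theorem [6, Ch. XI] gives $\Psi(x)\to\bar\psi$ and $\limsup\pi_\eta(x)\le2\eta/EH_+$ as $x\to\infty$. In (13), let $m\to\infty$, then $z\to\infty$, then $\eta\to0$.

*Step 3: the arithmetic case.* Suppose $H_+$ has span $s$. By the Wiener–Hopf factorization [6, Ch. XVIII], $Ee^{2\pi i\xi/s}=1$, so $S_n\in s\mathbb Z$. Hence $\pi_\eta(x)=0$ unless $x$ is within $\eta$ of $s\mathbb Z$.

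For $0\le y<s$ we have $R(js+y)=R(js)-y$. The renewal theorem gives
$$P(R(js)=ls)\to \frac{sP(H_+\ge ls)}{EH_+}\qquad(j\to\infty,\ l\ge1).$$
Thus $\Psi(x)$ approaches a bounded, piecewise continuous, $s$-periodic function whose average is $\bar\psi$.

It remains to show that $D_\theta$ modulo $s$ is asymptotically uniform under the weight $f_z$. Once this is known, the same order of limits in (13) finishes the proof. By Weyl's criterion it suffices to prove
$$E[f_ze^{i\omega D_\theta}]\to0\qquad\text{for }\omega\in(2\pi/s)\mathbb Z\setminus\{0\}.\tag{14}$$

Fix $y>0$, and put $z'=ym^{1/4}$ and $\theta'=\theta_{z'}$. On $\{f_{z'}>0\}$, (ii) gives $D_{\theta'}=z'+O_P(1)$. During the next $O(\sqrt m)$ steps the boundary moves by $O(1)$ and $Q_n$ moves by $o_P(1)$.

Let $\sqrt m\,\zeta_m$ be the time that the fresh walk after $\theta'$ takes to pass $z'$. Then $\zeta_m$ is independent of the past. It converges in law to the Brownian passage time $\zeta$ of the level $y$. Comparing with the passage times of $(y\pm\eta)m^{1/4}$ and letting $\eta\to0$ shows that $(\theta-\theta')/\sqrt m=\zeta_m+o_P(1)$. Since $S_\theta-S_{\theta'}\in s\mathbb Z$,
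$$D_\theta\equiv D_{\theta'}+b'(\theta'/m)\,\zeta_m+o_P(1)\pmod s .$$

Use (i) to replace $f_z$ by $f_{z'}$, and condition on the data up to $\theta'$. Since $|Ee^{iv\zeta}|=e^{-y\sqrt{|v|}}$ and characteristic functions converge locally uniformly,
$$\limsup_m\big|E[f_ze^{i\omega D_\theta}]\big|\le\|f\|_\infty\exp\Big\{-y\min_{t\in\operatorname{supp}f}\sqrt{|\omega|\,b'(t)}\Big\}.$$
Because $b'>0$, letting $y\to\infty$ proves (14). ∎

### A.4 Proofs of the main results

**Proof of Theorems 1 and 2.** We evaluate $u$ along the linear walk, and stop at the time determined by the nonlinear statistic. Put $u_n=u(t_n,S_n/\sqrt m)$, and let $\mathcal F_n$ be generated by the first $n$ users.

The sequence $u_n$ is bounded. For fixed $m$, Lemma A.1 shows that $u_n\to0$ in probability as $n\to\infty$. Optional stopping therefore gives $\alpha_R=\mathrm I+\mathrm{II}-\mathrm{III}$, where
$$\begin{aligned}
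\mathrm I&=P(\tau_m=m,\text{ upward})+E[u_m;\tau_m>m],\\
\mathrm{II}&=E\sum_{m\le n<\tau_m}E[u_{n+1}-u_n\mid\mathcal F_n],\\
\mathrm{III}&=E[u_{\tau_m}-1\{\text{upward}\};\ m<\tau_m<\infty].
\end{aligned}$$
The bounds below show that the series converges absolutely.

We will use
$$\chi_n=E\big[\bar Q_n;\ \big||S_n|-\sqrt m\,b(t_n)\big|\le\bar Q_n\big].$$
In Theorem 1, $\chi_n\le C\lambda$. In Theorem 2 the $\chi_n$ are bounded, and $\chi_{\lfloor mt\rfloor}\to0$ for each $t$ by uniform integrability and the central limit theorem.

*The term I.* Let $\bar u$ equal $u(1,\cdot)$ on $[-b(1),b(1)]$, one above this interval and zero below it. The variable averaged in I differs from $\bar u(S_m/\sqrt m)$ only when $S_m$ is within $\bar Q_m$ of $\pm\sqrt m\,b(1)$. The difference is then at most $C\bar Q_m/\sqrt m$. Hence
$$\mathrm I=1-\int P(S_m\le x\sqrt m)\,\bar u'(x)\,dx+O(\chi_m/\sqrt m).$$
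Since $E\bar u(B_1)=\alpha/2$, the Berry–Esseen theorem gives $|\mathrm I-\alpha/2|\le C\Lambda/\sqrt m$.

For a fixed law, Esseen's expansion [5] states that, uniformly in $x$,
$$P(S_m\le x\sqrt m)=\Phi(x)+\frac{\phi(x)}{\sqrt m}\Big\{\frac\gamma6(1-x^2)+\ell_m(x\sqrt m)\Big\}+o(m^{-1/2}).$$
Here $\ell_m=0$ for non-lattice $\xi$. Otherwise $\ell_m$ is a translate of a fixed periodic sawtooth with mean zero, whose integral against $\phi\bar u'$ tends to zero by the Riemann–Lebesgue lemma. Thus
$$\sqrt m\Big(\mathrm I-\frac\alpha2\Big)\to\frac\gamma6\int\bar u'(x)(x^2-1)\phi(x)\,dx.\tag{15}$$

*The term II.* By Taylor's formula and (7),
$$E[u_{n+1}-u_n\mid\mathcal F_n]=\frac{\mathcal Lu(t_n,S_n/\sqrt m)}{m}+\frac{\gamma\,u_{xxx}(t_{n+1},S_n/\sqrt m)}{6m^{3/2}}+O\Big(\frac{t_n^{-6/5}\varepsilon_m}{m^{3/2}}\Big),$$
where $\varepsilon_m=m^{-1/2}+E[|\xi|^3\min(1,|\xi|/\sqrt m)]$. We have $\varepsilon_m\le2\beta$, and $\varepsilon_m\to0$ for a fixed law.

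The function $\mathcal Lu$ vanishes in the band, and $|\partial_x\mathcal Lu|\le Ct^{-6/5}$. For $n<\tau_m$, the point $S_n/\sqrt m$ is within $\bar Q_n/\sqrt m$ of the band. So the terms in $\mathcal Lu$ contribute at most $Cm^{-3/2}\sum_{n\ge m}t_n^{-6/5}\chi_n$.

It follows that $|\mathrm{II}|\le C\Lambda/\sqrt m$ in Theorem 1. In Theorem 2, dominated convergence and (12) give
$$\sqrt m\,\mathrm{II}\to\frac\gamma6\,E\int_1^\tau u_{xxx}(t,B_t)\,dt.\tag{16}$$

To evaluate this limit, note that $\mathcal L(xu_{xx})=u_{xxx}$ and $|xu_{xx}|\le Ct^{-1/5}$ in the band. Differentiating the boundary conditions gives $u_t\pm b'u_x=0$ at $x=\pm b$, and so $xu_{xx}=2bb'g_\pm$ there. By Itô's formula and an integration by parts,
$$\begin{aligned}
E\int_1^\tau u_{xxx}\,dt&=2\int bb'\,d\nu-\int_{-b(1)}^{b(1)}xu_{xx}(1,x)\phi(x)\,dx\\
&=2\int bb'\,d\nu-A_4-\int\bar u'(x)(x^2-1)\phi(x)\,dx .
\end{aligned}$$
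Adding (15) and (16), we get
$$\sqrt m\Big(\mathrm I+\mathrm{II}-\frac\alpha2\Big)\to\frac\gamma6\Big(2\int bb'\,d\nu-A_4\Big)=\gamma A_3+\frac{\gamma A_0}6.\tag{17}$$

*The term III.* The event $\{\kappa<\infty\}$ contributes at most $CP(\kappa<\infty)$. On $\mathcal E_\pm$,
$$S_{\tau_m}=\pm\sqrt m\,b(t_{\tau_m})\pm(R-e_m)-Q_{\tau_m}.$$
By (7), on this event
$$\sqrt m\,\big(u_{\tau_m}-1\{\text{upward}\}\big)=g_\pm(t_{\tau_m})\{\pm(R-e_m)-Q_{\tau_m}\}+O\big(V\min(1,V/\sqrt m)\big).$$
The main term is bounded in absolute value by $Ct_{\tau_m}^{-1/10}V$. By (11) and Lemma A.2(a), $|\mathrm{III}|\le C\Lambda/\sqrt m$. This proves Theorem 1.

In Theorem 2, uniform integrability shows that the remainder has mean $o(1)$. Together with the factor $t_{\tau_m}^{-1/10}$, it also lets us truncate $R$ and restrict $t_{\tau_m}$ to a compact set at arbitrarily small cost. The density $P(H_\pm>y)/EH_\pm$ has mean $\rho_\pm$. So Lemma A.3 and (12) yield
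$$\sqrt m\,\mathrm{III}\to\int\{g_+(\rho_+-e)-g_-(\rho_--e)\}\,dF-E[u_x(\tau,B_\tau)Q(\tau);1<\tau<\infty].$$

Write $B^U=E[U\xi]B+B^{U\perp}$ and $B^W=E[W\xi]B+B^{W\perp}$. The residual processes are independent of $B$, and $E[B_t^{U\perp}\cdot JB_t^{W\perp}]=q_0t$. Hence
$$E[Q(t)\mid B]=d+q_0+q_2B_t^2/t .$$
Proposition 4, whose proof does not use this theorem, gives $\rho_\pm=\rho\pm\gamma/6$. Therefore
$$\sqrt m\,\mathrm{III}\to(\rho-e)A_1+\frac{\gamma A_0}6-(d+q_0)A_0-q_2A_2 .$$
Subtracting this from (17) gives the expansion of $\alpha_R$. Changing the signs of $U$ and $d_m$ reverses $d$, $q_0$, $q_2$ and $\gamma$ and preserves $\rho$. This gives the expansion of $\alpha_L$. ∎

**Proof of Corollary 3.** For $j=0,1$, let $U^j=\xi1\{I=j\}$ and $v_j=E(U^j)^2$, so that $v_0+v_1=1$. Let $W$ have the six coordinates
$$W^{j1}=\frac{1\{I=j\}}{p_j}-1,\qquad W^{j2}=(U^j)^2-v_j,\qquad W^{j3}=\frac{U^j}{\sqrt{p_j}}.$$
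Direct substitution shows that Welch's statistic has the required form, with
$$h_j(w)=\frac1{1+w^{j1}}\left[\sum_{i=0}^1\left\{\frac{v_i+w^{i2}}{(1+w^{i1})^2}-\frac{(w^{i3})^2}{(1+w^{i1})^3}\right\}\right]^{-1/2}.$$

For $\delta=1/10$ the bracket exceeds $1/2$, so $L$ is an absolute constant. Also $\|U\|_2=1$, $\|W\|_2^2\le5K/p_{\min}$ and $\beta^2\le E\xi^4\le K/p_{\min}$. Theorem 1 gives (4).

The derivative is
$$(Jw)_j=-w^{j1}+\sum_iv_iw^{i1}-\tfrac12\sum_iw^{i2}.$$
Since $E[U\mid I]=0$, the coordinates $W^{j1}$ are uncorrelated with $U$. Moreover $W^{02}+W^{12}=\xi^2-1$. Hence $q_2=E[U\cdot JW]=-\gamma/2$ and $q_0=0$. Theorem 2 gives (5). The second form of $A$ follows from $2bb'=c^2+2tcc'$. ∎

**Proof of Proposition 4.** Apply the proof of Lemma A.2(b) to the walk $(S_n)$ and a constant level. There is now no perturbation and no restriction on $l$. We obtain, with an absolute constant,
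$$\sup_xE(R(x)-z)_+\le C\int_z^\infty y^2P(\xi>y)\,dy\qquad(z\ge\beta).$$
Taking $z=\beta$, and then integrating over $z\ge\beta$, gives Mogulskii's bounds
$$\sup_xER(x)\le C\beta,\qquad \sup_xER(x)^2\le CE\xi^4.\tag{18}$$

The quantity $\int_0^xR(y)\,dy+\frac12R(x)^2$ is half the sum of the squared ladder heights needed to pass $x$. The strong law and Fatou's lemma therefore give $\rho_+\le C\beta$. Wald's identity gives Lorden's formula
$$\int_0^xER(y)\,dy=\rho_+\{x+ER(x)\}-\tfrac12ER(x)^2 .$$
By (18), $x^{-1}\int_0^xER(y)\,dy\to\rho_+$ uniformly over laws with bounded fourth moments.

If $y$ is not an atom of any $S_n$, then $R(y)$ is almost surely a continuous function of the increments. By (18) and dominated convergence, each integral $\int_0^xER(y)\,dy$ is weakly continuous on such a set of laws. So $\rho_+$ is weakly continuous, and likewise $\rho_-$.

Let $H'$ be the absolute value of the first nonpositive $S_n$ with $n\ge1$. Its law is that of $H_-$ mixed with an atom at zero, so $EH'^2/(2EH')=\rho_-$. The Wiener–Hopf factorization reads
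$$1-Ee^{iv\xi}=(1-Ee^{ivH_+})(1-Ee^{-ivH'}).$$
Comparing the terms of order $v^2$ and $v^3$ gives $EH_+\,EH'=\frac12$ and $\rho_+-\rho_-=\gamma/3$.

Let $\mathcal V$ be the renewal measure of $H'$. By duality [6, Ch. XII], $EH_+^j=\int E(\xi-y)_+^j\,\mathcal V(dy)$ for $j=1,2$. By Wald's identity, $EH'\cdot\mathcal V[0,y]=y+r(y)$, where $r(y)\in(0,C\beta]$ is the mean overshoot of $(-S_n)$ above $y$. Consequently
$$\int_0^\infty\{y+r(y)\}P(\xi>y)\,dy=\frac12,\qquad \rho_+=2\int_0^\infty\{y+r(y)\}\,E(\xi-y)_+\,dy .$$

Dropping $r$ gives $\rho_+>E\xi_+^3/3$. Inserting the bound
$$E(\xi-y)_+\le MP(\xi>y)+E[(\xi-y)_+;\xi>M]$$
gives $\rho_+\le M+E\xi_+^3/3+C\beta E[\xi^2;\xi>M]$. Averaging with the same bounds for $-\xi$ completes the proof. ∎

**Proof of Theorem 5.** Part (1) is immediate from (5) and $\rho A_1>0$.

For part (2), let $X$ have the common outcome law and mean $\mu$. Then
$$\frac{|\gamma|}{\beta}=\frac{|k^2-1|}{k^2+1}\cdot\frac{|E(X-\mu)^3|}{E|X-\mu|^3}.$$
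Under (6), $|\gamma A|\le\beta A_1/6<\rho A_1$. Both coefficients in (5) are then negative.

For the converse, let $X$ equal a large integer $x$ with probability $x^{-5/2}$, and otherwise be $0$ or $1$ with equal probability. As $x\to\infty$, its variance tends to $1/4$, $\beta\to\infty$, and $|\gamma|/\beta\to|k^2-1|/(k^2+1)$. For a fixed $M$ depending on $k$, $E[\xi^2;|\xi|>M]\to0$. Proposition 4 gives $\rho/\beta\to1/6$. If (6) fails, then $|\gamma A|>\rho A_1$ for large $x$, and one coefficient in (5) is positive. ∎

**Proof of Theorem 6.** The test is rule (3) with $d_m=\hat\gamma A/A_0$ and $e_m=\hat\rho$. By the strong law, the empirical law of the standardized residuals converges weakly to the law of $\xi$, and its fourth moment $\hat K$ converges to $E\xi^4$, almost surely. Hence $\hat\gamma\to\gamma$ and, by Proposition 4, $\hat\rho\to\rho$ almost surely.

To upgrade this to $L^1$, note that $\hat\gamma^2+\hat\rho^2\le C\hat K$, where we set $\hat K=0$ in the degenerate cases. Take $W$ as in the proof of Corollary 3. On $\{|\bar W_m|\le1/10\}$, the residuals have empirical variance at least $1/2$ before rescaling, so
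$$\hat K\le\frac{64}{m}\sum_{i\le m}\xi_i^4 .$$
The complement has probability $O(1/m)$, and $\hat K\le m$ always. Thus $\hat\gamma$ and $\hat\rho$ are bounded in $L^2$, and they converge in $L^1$.

Theorem 2 applies with $d=\gamma A/A_0$ and $e=\rho$. Then $\Gamma=dA_0-\gamma A=0$ and $\rho-e=0$, so both leading terms vanish. ∎
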